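\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\XX}{{\cal X}}
\newcommand{\NN}{{\cal N}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Universal learning curve without renormalizable condition:\\
the singular fluctuation as a measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The learning curves of an analytic Bayes model obey a universal law when the
true distribution is renormalizable. Watanabe showed that the law can fail
otherwise, and asked for a more general one which covers both cases.
In this paper we prove such a law. After averaging over an arbitrarily small
random perturbation of the true distribution, the universal law holds with an
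error $O(n^{-1-\delta})$ for every model whose log densities are uniformly smooth
on a cube, under a mass condition on the prior. Renormalizability, analyticity,
and finite dimension are not needed. The singular fluctuation becomes a measure
on the space of true distributions, independent of the prior and the temperature.
On the renormalizable distributions this measure has a density, which for
analytic models is the known birational invariant. The nonrenormalizable
distributions have probability zero but can carry positive mass. We show that
this mass is one quarter of the probability density, at zero, of the constant
in the renormalizable condition.
\end{abstract}

\section{Introduction}

A Bayes posterior is a Boltzmann distribution whose Hamiltonian is random,
because it is made from the samples. In neural networks, mixtures, and other
hierarchical models the ground states are degenerate, so that the Laplace
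approximation is not available. By resolution of singularities, Watanabe
\cite{W09,W10a} proved that the learning curves of analytic models nevertheless
have a fixed form. For example, the Bayes generalization loss at inverse
temperature $\beta$ satisfies
\[
E[B_g]=L_0+\Bigl(\frac{\lambda-\nu}{\beta}+\nu\Bigr)\frac1n+o\Bigl(\frac1n\Bigr),
\]
where $L_0$ is the minimum loss, $\lambda$ is the log canonical threshold, and
$\nu$ is the singular fluctuation. The same two numbers determine five other
observables. These formulas are called the universal law.

In \cite{W10}, Watanabe isolated the hypothesis behind the law and named it the
renormalizable condition. It is also known as relatively finite variance
\cite{W18}, and it is a form of the Bernstein condition \cite{vE}. He gave an
example in which it fails and the learning curves have order $n^{-2/3}$, and he
posed the problem of finding a universal theory which contains both cases.
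Nagayasu and Watanabe \cite{NW} later found the order $n^{-1/2}$ when there are
finitely many optimal distributions. These results describe how the law breaks
down at a single true distribution.

In this paper we regard a learning curve as a function of the true distribution,
and take its limit against test functions. In this sense the universal law holds
in its original form, without renormalizability, for models which may be
nonanalytic and infinite dimensional (Theorem \ref{th:law}). The number $\lambda$
is replaced by the mean energy of the Hamiltonian without noise, and $\nu$ by a
measure $\bnu$, which is a weighted Laplacian of $-L_0/2$ with respect to the true
distribution. The two cases of \cite{W10} turn out to be the two parts of the
Lebesgue decomposition of $\bnu$ (Theorems \ref{th:ren} and \ref{th:non}).
In particular, if $P$ is the law of the true distribution and $A$ is the best
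constant in the renormalizable condition, then the singular fluctuation in the
averaged law is
\[
\int\nu\,dP+\lim_{a\to+0}\frac{P(A<a)}{4a}.
\]
The second term is the contribution of the nonrenormalizable problems.

\section{Bayes Learning Theory}

Let $\XX=[0,1]^N$, and let $X_1,\dots,X_n,X$ be independent with a positive
continuous density $q$ on $\XX$. A model is a family of densities $p(x|w)$
indexed by a compact metric space $W$, and a prior $\varphi$ is a Borel
probability measure on $W$. Put $\ell_w(x)=\log p(x|w)$. We make two assumptions.
\begin{itemize}
\item[(A1)] $\ell_w(x)$ is continuous in $(x,w)$, and $\{\ell_w\}$ is bounded in
the H\"older space $C^s(\XX)$ for some noninteger $s>N$.
\item[(A2)] There are $0<\kappa<1$ and $C$ such that, for all $w$ and $0<\epsilon\le1$,
\[
\varphi\{w';\ \|\ell_{w'}-\ell_w\|_\infty\le\epsilon\}\ge\exp(-C\epsilon^{-\kappa}).
\]
\end{itemize}
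If $W$ is a convex body in $\RR^d$, $w\mapsto\ell_w$ is H\"older continuous, and
$\varphi$ has a density bounded below, then (A2) holds for every $\kappa>0$.
Any model satisfying (A1) has $\epsilon$-nets of size $\exp(C\epsilon^{-N/s})$
\cite{VW}, so a mixture of uniform distributions on such nets satisfies (A2)
with $\kappa=N/s$.

Let $\langle\ \rangle$ be the mean for the posterior, which is proportional to
$\prod_ip(X_i|w)^\beta\varphi(dw)$, where $0<\beta<\infty$. The six Bayes
observables of \cite{W10} are
\[
B_g=-E_X\log\langle p(X|w)\rangle,\quad
G_g=-E_X\langle\ell_w(X)\rangle,\quad
Y_g=E_X[\langle\ell_w(X)^2\rangle-\langle\ell_w(X)\rangle^2],
\]
and $B_t,G_t,Y_t$, in which $E_X$ is replaced by the mean over $X_1,\dots,X_n$.
Let $w_0$ minimize $L(w)=-E_X\ell_w(X)$, and put $L_0=L(w_0)$, $p_0=p(\cdot|w_0)$,
\[
f(x,w)=\ell_{w_0}(x)-\ell_w(x),\qquad K(w)=L(w)-L_0,\qquad V(w)=\Var_Xf(X,w).
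\]
The free energy is $F_n=-\log\int\exp(-\beta\sum_if(X_i,w))\varphi(dw)$.

\vskip3mm\noindent{\bf Definition}.
Let $A=\inf\{K(w)/V(w);\,V(w)>0\}$. The density $q$ is {\it renormalizable} if
$A>0$, and {\it nonrenormalizable} if $A=0$.
\vskip3mm\noindent
The identity $\int p_0(1-e^{-f})dx=0$ says that $f$ has mean zero for a weight
which is bounded above and below. Hence $V(w)$, $\int f^2dx$, and the relative
entropy $D(p_0\|p_w)=\int p_0(f+e^{-f}-1)dx$ are comparable. By compactness,
$A>0$ if and only if $p_0$ is unique and the condition of \cite{W10} holds.

\vskip3mm\noindent{\bf Definition}.
For $t>0$, the free energy without noise and the {\it running learning
coefficient} are
\[
\bar F(t)=-\log\int e^{-tK(w)}\varphi(dw),\qquad \lambda(t)=t\bar F'(t).
\]
For an analytic model, $\lambda(t)$ tends to the log canonical threshold as
$t\to\infty$. In general it may oscillate or diverge.
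\vskip3mm

We now let the true distribution vary. Take an orthonormal basis
$e_0=1,e_1,e_2,\dots$ of $L^2(\XX)$ consisting of continuous functions such that,
for $k\ge0$ and $j\ge1$,
\begin{equation}\label{eq:wav}
\sum_{2^k\le j<2^{k+1}}|e_j(x)|\le C2^{k/2},\qquad
\Bigl|\int he_j\,dx\Bigr|\le Cj^{-1/2-s/N}\|h\|_{C^s}.
\end{equation}
Boundary corrected wavelets of sufficiently high order, listed by level, have
these properties \cite[Section 4.3]{GN}. Then $\ell_w=\sum_{j\ge0}c_j(w)e_j$
uniformly in $(x,w)$, and $|c_j(w)|\le\bar c_j:=Cj^{-1/2-s/N}$ for $j\ge1$.

Fix any positive continuous density $q_*$, renormalizable or not, and fix
$0<\gamma<s/N-1$. Put
\[
\sigma_j=\sigma j^{-1/2-\gamma},\qquad
\Theta=\prod_{j\ge1}[-\sigma_j,\sigma_j],\qquad
q_\theta=q_*+\sum_{j\ge1}\theta_je_j\quad(\theta\in\Theta).
\]
By eq.(\ref{eq:wav}), $\|q_\theta-q_*\|_\infty\le C\sigma$. Here $\sigma>0$ is any
number so small that $q_\theta\ge q_*/2$. Let $\rho$ be a $C^2$ probability
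density on $\RR$ which is positive exactly on $(-1,1)$. Under the law $P$, the
$\theta_j$ are independent with densities $\rho_j(t)=\rho(t/\sigma_j)/\sigma_j$.

From now on $q=q_\theta$, so that $L_0,K,A$, and $\lambda(t)$ depend on $\theta$.
We write $E$ for the expectation over the samples at fixed $\theta$, and $\EE$
for the expectation over both $\theta$ and the samples. Put
$\zeta_j=-\rho_j'(\theta_j)/\rho_j(\theta_j)$. Since
$\rho'^2\le2\|\rho''\|_\infty\rho$, and by the choice of $\gamma$,
\begin{equation}\label{eq:eps}
\EE[\zeta_j^2]\le C\sigma_j^{-2},\qquad
\epsilon_J:=\sum_{j>J}\bar c_j/\sigma_j\le C(1+J)^{1+\gamma-s/N}.
\end{equation}

\section{Fluctuation Measure of Statistical Learning}

The basic object is the convex function
\[
\Phi(\theta)=-L_0=\max_w\Bigl\{\int q_*\ell_w\,dx+\sum_{j\ge1}\theta_jc_j(w)\Bigr\}.
\]
A {\it slice} is obtained by fixing all but finitely many coordinates and letting
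these range over $\RR$. The function $\Phi$ is defined on every slice. We use the
following facts \cite[Chapter 6]{EG}. The distributional Hessian $D^2\Psi$ of a
convex function $\Psi$ on $\RR^J$ is a positive semidefinite matrix of measures.
By Alexandrov's theorem, $\Psi$ is twice differentiable almost everywhere, and its
pointwise Hessian is the density of the absolutely continuous part of $D^2\Psi$.
We denote the singular part by $D^2_{\rm s}\Psi$.

For $P$-almost every $\theta$, all derivatives $c_j^0=\partial_j\Phi(\theta)$
exist. Then $c_j(w_0)=c_j^0$ for every minimizer $w_0$, so $p_0$ is unique. Put
\[
\Delta(w)=(c_j(w)-c_j^0)_{j\ge1},\qquad I_{jk}(\theta)=\Cov_X(e_j(X),e_k(X)).
\]
We write $|v|$ for the Euclidean norm of a sequence, and $B[v]=v\cdot Bv$. Then
$V(w)=I[\Delta(w)]$ and $C^{-1}|v|^2\le I[v]\le C|v|^2$. Let $I^J$ be the matrix
obtained from $I$ by keeping only the entries with $j,k\le J$.

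On each slice in $\theta_1,\dots,\theta_J$, multiply $D^2\Phi$ by
$\prod_{j\le J}\rho_j$, and then integrate over the other coordinates. This gives
a positive semidefinite matrix of measures $\mu_{jk}$ on $\Theta$. It does not
depend on $J$, because
\begin{equation}\label{eq:mu}
\int\psi\,d\mu_{jk}=\EE[(\zeta_j\psi-\partial_j\psi)\,c_k^0]
\end{equation}
whenever $\psi$ and its partial derivatives are continuous. In particular
$\mu_{jj}(\Theta)\le C\bar c_j/\sigma_j$. Hence $\mu=\sum_j\mu_{jj}$ is finite,
and $\mu_{jk}=M_{jk}\mu$, where $M(\theta)$ is positive semidefinite with trace one.

\vskip3mm\noindent{\bf Definition}.
The {\it fluctuation measure} is the finite positive measure
\[
\bnu=\tfrac12\tr(IM)\,\mu=\tfrac12\lim_{J\to\infty}\sum_{j,k\le J}I_{jk}\,\mu_{jk}.
\]
It depends on neither $\varphi$ nor $\beta$.
\vskip3mm

The next lemma connects Hessian measures with the constant $A$. It is proved by
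the contact set method of Alexandrov, Bakelman, and Pucci \cite{CC}.

\begin{lemma}\label{le:area}
Let $c:W\to\RR^J$ and $b:W\to\RR$ be continuous, let
$\Psi(y)=\max_w\{y\cdot c(w)+b(w)\}$, and let $B$ be positive definite.
For $\tau>0$, let ${\cal C}_\tau$ be the set of $y\in\RR^J$ for which some $w_0$
satisfies
\begin{equation}\label{eq:contact}
y\cdot(c(w_0)-c(w))+b(w_0)-b(w)\ge\tfrac\tau2B[c(w)-c(w_0)]\qquad(w\in W).
\end{equation}
Then, for every compactly supported $C^1$ function $r\ge0$,
\begin{align}
\int_{{\cal C}_\tau}r\,dy&\ge\int\min_wr(y+\tau Bc(w))\,dy,\label{eq:a1}\\
\lim_{\tau\to+0}\frac1\tau\int_{\RR^J\setminus{\cal C}_\tau}r\,dy
&=\int r\,d\tr(BD^2_{\rm s}\Psi).\label{eq:a2}
\end{align}
\end{lemma}

\begin{proof}
By a linear change of variables, we may assume that $B$ is the identity. The set
${\cal C}_\tau$ is closed, and on it $\nabla\Psi(y)=c(w_0)$. Adding
eq.(\ref{eq:contact}) at two points shows that $\nabla\Psi$ is Lipschitz on
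${\cal C}_\tau$ with constant $1/\tau$. Thus the eigenvalues of the pointwise
Hessian $H$ lie in $[0,1/\tau]$ almost everywhere on ${\cal C}_\tau$.

By completing the square, eq.(\ref{eq:contact}) holds if and only if $w_0$ attains
the maximum
\[
\Psi_\tau(z)=\max_w\{z\cdot c(w)+b(w)+\tfrac\tau2|c(w)|^2\}
\quad\mbox{at}\quad z=y-\tau c(w_0).
\]
Hence, under the Lipschitz map $y\mapsto y-\tau\nabla\Psi(y)$ on ${\cal C}_\tau$,
almost every $z\in\RR^J$ has exactly one preimage, namely
$z+\tau\nabla\Psi_\tau(z)$. The area formula gives
\begin{equation}\label{eq:area}
\int_{{\cal C}_\tau}r\det(1-\tau H)\,dy=\int r(z+\tau\nabla\Psi_\tau(z))\,dz.
\end{equation}
This proves eq.(\ref{eq:a1}), and therefore ${\cal C}_\tau$ increases to a set of
full measure as $\tau\to0$. Since $\Psi_\tau\to\Psi$ uniformly, the gradients
converge boundedly almost everywhere. So the right side of eq.(\ref{eq:area}) is
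$\int r\,dy-\tau\int r\,d\tr D^2\Psi+o(\tau)$. On the other hand,
$1_{{\cal C}_\tau}\{1-\det(1-\tau H)\}/\tau$ lies between $0$ and $\tr H$ and
converges to $\tr H$. Dominated convergence gives eq.(\ref{eq:a2}).
\end{proof}

For a nonnegative form $B$, possibly depending on $\theta$, define up to a null set
\[
\Omega(B)=\{\theta;\ K(w)<\tfrac12B[\Delta(w)]\mbox{ for some }w\}.
\]
Thus $\{A<a\}=\Omega(2aI)$. Let $\Pi_J$ be the projection onto the coordinates $j>J$.

\begin{lemma}\label{le:tail}
For all $J\ge0$ and $\tau>0$, $P(\Omega(\tau\Pi_J))\le C\tau\epsilon_J$.
In particular $P(A<a)\le Ca$, and $\NN=\{\theta;A=0\}$ has probability zero.
\end{lemma}

\begin{proof}
Apply eq.(\ref{eq:a1}) on slices in the coordinates $J<j\le J'$, with $B$ the
identity and $r=\prod\rho_j$. Its right side is at least
\[
\prod_j\int\min_{|t|\le\tau\bar c_j}\rho_j(y+t)\,dy
\ \ge\ 1-2\tau\|\rho'\|_1\sum_j\bar c_j/\sigma_j.
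\]
The exceptional sets increase to $\Omega(\tau\Pi_J)$ as $J'\to\infty$. For the
last statement take $J=0$.
\end{proof}

\section{General Case}

In this section we prove the universal law. Let $\chi$ be a $C^1$ function of
finitely many coordinates of $\theta$, for example $\chi=1$, and put
\[
\bar\lambda_n=\int\chi\,\lambda(\beta n)\,dP,\qquad\bar\nu=\int\chi\,d\bnu.
\]
The exponent $\delta>0$ depends only on $(N,s,\gamma,\kappa)$ and may decrease
from line to line. The sign $\cong$ means equality up to $O(n^{-1-\delta})$.
All estimates are uniform for $\beta$ in compact subsets of $(0,\infty)$.

\begin{theorem}\label{th:law}
Under {\rm(A1)} and {\rm(A2)},
\begin{gather}
\EE[\chi Y_g]\cong\EE[\chi Y_t]\cong\frac{2\bar\nu}{\beta n},\qquad
\EE[\chi(G_g-G_t)]\cong\frac{2\bar\nu}{n},\label{eq:l1}\\
\EE[\chi(G_g-B_g)]\cong\EE[\chi(G_t-B_t)]\cong\frac{\bar\nu}{\beta n},\label{eq:l2}\\
\EE[\chi F_n]=\EE[\chi\bar F(\beta n)]-\beta\bar\nu+O(n^{-\delta}).\label{eq:l3}
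\end{gather}
Moreover, there is $\kappa_0=\kappa_0(N,s,\gamma)>0$ such that, if
$\kappa\le\kappa_0$, then
\begin{align*}
\EE[\chi(B_g-L_0)]&\cong\Bigl(\frac{\bar\lambda_n-\bar\nu}{\beta}+\bar\nu\Bigr)\frac1n,&
\EE[\chi(G_g-L_0)]&\cong\Bigl(\frac{\bar\lambda_n}{\beta}+\bar\nu\Bigr)\frac1n,\\
\EE[\chi(B_t-L_0)]&\cong\Bigl(\frac{\bar\lambda_n-\bar\nu}{\beta}-\bar\nu\Bigr)\frac1n,&
\EE[\chi(G_t-L_0)]&\cong\Bigl(\frac{\bar\lambda_n}{\beta}-\bar\nu\Bigr)\frac1n.
\end{align*}
\end{theorem}

The condition $\kappa\le\kappa_0$ holds for the parametric models mentioned after
(A2). It also holds, with a suitable prior, for every model bounded in $C^{s'}$
with $s'\ge\max(s,N/\kappa_0)$.

We write $\ell(x)$ for the function $w\mapsto\ell_w(x)$, and put $g_x=\ell(x)+L$,
so that $E_Xg_X=0$. As in Lindeberg's method, we insert the samples one at a time:
\[
S_m=-nL+\sum_{i\le m}g_{X_i}=\sum_{i\le m}\ell(X_i)-(n-m)L\qquad(0\le m\le n).
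\]
For $S\in C(W)$, the symbols $\langle\ \rangle_S$, $\Var_S$, and $\Cov_S$ refer to
the probability measure proportional to $e^{\beta S}\varphi$. The posterior
corresponds to $S_n$. For $b,z\in C(W)$, comparison of the densities gives
\begin{equation}\label{eq:tilt}
\langle b^2\rangle_{S+z}\le e^{2\beta\|z\|_\infty}\langle b^2\rangle_S,\qquad
\Var_{S+z}(b)\le e^{2\beta\|z\|_\infty}\Var_S(b).
\end{equation}
We need three lemmas. The first gives a rough concentration of these measures.

\begin{lemma}\label{le:conc}
Uniformly in $0\le m\le n$,
\[
\Var_{S_m}(S_m)\le Cn^{2\kappa},\qquad
\EE\langle|\Delta|^2\rangle_{S_m}\le Cn^{-1/4},\qquad
\EE\langle K^2\rangle_{S_m}\le Cn^{-1-\delta}.
\]
\end{lemma}

\begin{proof}
Put $R=\max S_m-S_m$ and $\Lambda=n^{\kappa/(1+\kappa)}\le n^{1/2-\delta}$. We have
$|S_m(w)-S_m(w')|\le n\|\ell_w-\ell_{w'}\|_\infty$, so (A2) with
$\epsilon=\Lambda/n$ gives $\int e^{-\beta R}d\varphi\ge e^{-C\Lambda}$. Hence
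$\langle1_{R>t}\rangle_{S_m}\le e^{C\Lambda-\beta t}$ and
$\langle R^2\rangle_{S_m}\le C\Lambda^2$. This proves the first bound.

Let $Z_j=\sum_{i\le m}(e_j(X_i)-E_Xe_j)$ and $U=n^{-1}\sum_jj^{-3/2}Z_j^2$. By
eq.(\ref{eq:wav}), the vector $(j^{-3/4}e_j(x))_{j\ge1}$ has bounded norm. Thus $nU$ is
the squared norm of a sum of $m$ bounded independent centered vectors, and
$E[U^2]\le C$. Since $\sum j^2\bar c_j^2<\infty$, H\"older's inequality gives
$\sum j^{3/2}\Delta_j^2\le C|\Delta|^{1/2}$. Therefore
\[
nK=S_m(w_0)-S_m+\sum_jZ_j\Delta_j\le R+C\sqrt{nU}\,|\Delta|^{1/4}.
\]
As $\Delta$ is bounded, $\EE\langle K\rangle_{S_m}\le Cn^{-1/2}$. If $A\ge a$,
then $|\Delta|^2\le CK/a$. So Lemma \ref{le:tail} with $a=n^{-1/4}$ gives the
second bound. Squaring the displayed inequality, we obtain
\[
\EE\langle K^2\rangle_{S_m}\le C\Lambda^2n^{-2}
+Cn^{-1}(\EE\langle|\Delta|\rangle_{S_m})^{1/2}\le Cn^{-1-\delta}.\qedhere
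\]
\end{proof}

Near a nonrenormalizable distribution, one sample can change the posterior
substantially. The second lemma shows that the expected posterior variance is
stable in spite of this.

\begin{lemma}\label{le:flat}
Let $z=\int\ell(x)\,\omega(dx)$, where $\omega$ is a signed measure of total mass
zero and total variation at most a fixed constant. Let $\sqrt n\le m\le n$ and
$m'\in\{m-1,m\}$. Then, uniformly in $\theta$, $\omega$, and $b\in C(W)$,
\[
E\Var_{S_{m'}+z}(b)=(1+O(n^{-\delta}))\,E\Var_{S_m}(b)+O(n^{-3}\|b\|_\infty^2).
\]
\end{lemma}

\begin{proof}
It suffices to treat $m'=m$ for all $m\ge\sqrt n-1$. The other case then follows
by conditioning on $X_m$, because $S_m=S_{m-1}+g_{X_m}$ and $g_x$ has the same
form as $z$. Let $\|b\|_\infty\le1$. For $h\in C(W)$, put
\[
v_m=\Var_{h+\ell(X_1)+\dots+\ell(X_m)}(b),\qquad\Gamma_m(h)=E[v_m].
\]
Let $r=n^{-1/(10N)}$, and let $Q$ be the set of points of $\XX$ within distance
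$r$ of a given $y\in\XX$. Let $n_Q$ be the number of $X_1,\dots,X_{m+1}$ in $Q$.
Then $E[n_Q]\ge n^{2/5}/C$. By Chernoff's bound, $|n_Q/E[n_Q]-1|\le r$ except
with probability $2\exp(-n^{1/5}/C)$. By symmetry of the samples,
\[
E[v_{m+1}\mid X_{m+1}\in Q]=\frac{E[v_{m+1}n_Q]}{E[n_Q]}
=(1+O(r))\Gamma_{m+1}(h)+O(n^{-4}).
\]
By eq.(\ref{eq:tilt}), the left side is $(1+O(r))\Gamma_m(h+\ell(y))$. Since
$\Gamma_{m+1}(h)$ does not depend on $y$, it follows that
\begin{equation}\label{eq:step}
\Gamma_m(h+\ell(y)-\ell(y'))=(1+O(r))\Gamma_m(h)+O(n^{-4})
\end{equation}
uniformly in $h\in C(W)$ and $y,y'\in\XX$.

We approximate $z$ by a sum of such differences. By splitting $\omega$ into
boundedly many equal parts, we may assume that its variation is at most one.
Divide $\XX$ into $k^N$ equal cubes, with centers $y_i$ and masses $\omega_i$. Then
$z=\sum_i\omega_i(\ell(y_i)-\ell(0))+O(1/k)$ in $C(W)$. The gradients
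$\nabla\ell_w$ are uniformly H\"older with exponent $\alpha=\min(s-1,1)$. Hence
\[
|\omega_i|(\ell(y_i)-\ell(0))=\sum_{l=0}^{k-1}
\Bigl\{\ell\Bigl(\frac{l+|\omega_i|}{k}y_i\Bigr)-\ell\Bigl(\frac lky_i\Bigr)\Bigr\}
+O(|\omega_i|k^{-\alpha}).
\]
Thus $z$ is within $O(k^{-\alpha})$ of a sum of $k^{N+1}$ differences. Take
$k=\lceil r^{-1/(2N+2)}\rceil$. Apply eq.(\ref{eq:step}) to each difference,
starting from $h=-(n-m)L$, and apply eq.(\ref{eq:tilt}) to the remainder. The total
relative error is $O(r^{1/2}+k^{-\alpha})$, and the additive error is $O(n^{-3})$.
\end{proof}

The third lemma computes the variance, by partial integration over the true
distribution as in the van Trees inequality \cite{GL}. Let $\Sigma^m$ be the matrix
with entries $\Cov_{S_m}(c_j,c_k)$, $j,k\ge1$. Since
$g_x=\sum_{j\ge1}c_j\,(e_j(x)-E_Xe_j)$, we have $E_X\Var_{S_m}(g_X)=\tr(I\Sigma^m)$.

\begin{lemma}\label{le:ibp}
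For $0\le m\le n$, $\EE\tr\Sigma^m\le C/n$. For $\sqrt n\le m\le n$,
\[
\beta n\,\EE[\chi\tr(I\Sigma^m)]=2\bar\nu+O(n^{-\delta}).
\]
\end{lemma}

\begin{proof}
Put $h_x=\ell(x)-c_0=\sum_{j\ge1}c_je_j(x)$ and $T=S_{m-1}+L+c_0$, so that
$S_m=T+h_{X_m}$. We have $\partial_jL=-c_j$ and $\partial_jq_\theta=e_j$. The
derivative of the law of the samples contributes
$m\int e_j(x)E\langle c_k\rangle_{T+h_x}dx$ to $\partial_jE\langle c_k\rangle_{S_m}$.
Since $\int e_jdx=0$, we may subtract $\langle c_k\rangle_T$ in this integral. Thus
\begin{equation}\label{eq:der}
\partial_jE\langle c_k\rangle_{S_m}=\beta(n-m)E\Sigma^m_{jk}
+\beta m\int_0^1\!\!\int e_j(x)\,E\Cov_{T+th_x}(c_k,h_x)\,dx\,dt,
\end{equation}
where the last term is absent for $m=0$. Take $k=j$, integrate by parts with
respect to $P$, and sum over $j$:
\begin{equation}\label{eq:trace}
\sum_j\EE[\zeta_j\langle c_j\rangle_{S_m}]=\beta(n-m)\EE\tr\Sigma^m
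+\beta m\int_0^1\!\!\int\EE\Var_{T+th_x}(h_x)\,dx\,dt.
\end{equation}
The left side is at most $C\epsilon_0$. We have $\int\Var_{S_m}(h_x)dx=\tr\Sigma^m$,
and $T+th_x-S_m$ is bounded. So eq.(\ref{eq:tilt}) proves the first statement.

Let $m\ge\sqrt n$. Lemma \ref{le:flat} applies to $z=L+c_0+th_x$, and shows that the
right side of eq.(\ref{eq:trace}) is $\beta n\,\EE\tr\Sigma^m+O(n^{-\delta})$. By
eqs.(\ref{eq:eps}), (\ref{eq:mu}) and Lemma \ref{le:conc}, the left side differs
from $\mu(\Theta)$ by at most
$C\sum_j\sigma_j^{-1}\min(\bar c_j,n^{-1/8})=O(n^{-\delta})$. Hence
\begin{equation}\label{eq:tr2}
\beta n\,\EE\tr\Sigma^m=\mu(\Theta)+O(n^{-\delta}).
\end{equation}

Next let $j,k\le J$, and let $\psi$ be $1$ or $\chi I_{jk}$. Then $|\psi|\le C$,
and $|\partial_j\psi|\le CJ^{1/2}$ because $\|e_j\|_\infty\le CJ^{1/2}$. Multiply
eq.(\ref{eq:der}) by $\psi$ and integrate with respect to $P$. On the right side,
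Lemma \ref{le:flat} for $b=c_k\pm h_x$ and the first statement allow us to replace
$T+th_x$ by $S_m$, with an error $O(J^{1/2}n^{-\delta})$. We then use
$\int e_j(x)h_x\,dx=c_j$. On the left side we integrate by parts and replace
$\langle c_k\rangle_{S_m}$ by $c_k^0$, using Lemma \ref{le:conc}. The result is
\begin{equation}\label{eq:entry}
\beta n\,\EE[\psi\Sigma^m_{jk}]=\int\psi\,d\mu_{jk}+O(J^{1/2+\gamma}n^{-\delta}).
\end{equation}
Subtracting the cases $\psi=1$, $j=k$ from eq.(\ref{eq:tr2}) gives
\[
\beta n\,\EE\sum_{j>J}\Sigma^m_{jj}\le C\eta,\qquad
\eta:=\epsilon_J+J^{3+\gamma}n^{-\delta}.
\]
For every positive semidefinite matrix $\Sigma$ of finite trace,
\[
|\tr(I\Sigma)-\tr(I^J\Sigma)|\le C\Bigl(\tr\Sigma\cdot\sum_{j>J}\Sigma_{jj}\Bigr)^{1/2}.
\]
Apply this to $\Sigma^m$ and to $M$, and sum eq.(\ref{eq:entry}) with
$\psi=\chi I_{jk}$ over $j,k\le J$. We obtain
$\beta n\,\EE[\chi\tr(I\Sigma^m)]=2\bar\nu+O(\eta+\sqrt\eta)$. By
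eq.(\ref{eq:eps}), it remains to choose $J$ as a small power of $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:law}]
By Lemmas \ref{le:flat} and \ref{le:ibp}, for $\sqrt n\le m\le n$ and bounded $t$,
\begin{equation}\label{eq:key}
\EE[\chi\Var_{S_m+tg_X}(g_X)]\cong\frac{2\bar\nu}{\beta n}.
\end{equation}
For all $m$ the left side is $O(1/n)$, by eq.(\ref{eq:tilt}).

We pass from $g_X$ to $\ell(X)=g_X-K-L_0$. The derivative of $\Var_{S-uK}(g_X)$ in
$u$ is $-\beta$ times the covariance of $K$ with the squared deviation of $g_X$ from
its mean. Since $g_X$ is bounded, eq.(\ref{eq:tilt}) gives, for $S=S_m+tg_X$ and
bounded $t,u$,
\[
|\Var_{S-uK}(g_X-K)-\Var_S(g_X)|\le C\langle K^2\rangle_{S_m}
+C\{\langle K^2\rangle_{S_m}\Var_{S_m}(g_X)\}^{1/2}.
\]
By Lemmas \ref{le:conc} and \ref{le:ibp}, the right side has expectation
$O(n^{-1-\delta})$. Therefore
\begin{equation}\label{eq:key2}
\EE[\chi\Var_{S_m+tg_X+u\ell(X)}(\ell(X))]\cong\frac{2\bar\nu}{\beta n}
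\qquad(\sqrt n\le m\le n).
\end{equation}
The generalization observables are computed with $S=S_n$. By symmetry, the
expected training observables are computed with $S=S_{n-1}+g_X$, where $X$ stands
for $X_n$. Thus eq.(\ref{eq:key2}) gives the formulas for $Y_g$ and $Y_t$. Together
with Taylor's formula
\begin{equation}\label{eq:taylor}
\log\langle e^b\rangle_S-\langle b\rangle_S=\int_0^1(1-t)\Var_{S+tb/\beta}(b)\,dt
\end{equation}
for $b=\ell(X)$, it gives eq.(\ref{eq:l2}). Since $E\langle g_X\rangle_{S_{n-1}}=0$,
\[
E[G_g-G_t]=E\langle g_X\rangle_{S_{n-1}+g_X}
=\beta\int_0^1E\Var_{S_{n-1}+tg_X}(g_X)\,dt,
\]
and eq.(\ref{eq:key}) completes eq.(\ref{eq:l1}).

Put $D(\beta)=\EE[\chi(\bar F(\beta n)-F_n)]$. By telescoping and
eq.(\ref{eq:taylor}),
\begin{align*}
D(\beta)&=\EE\Bigl[\chi\log\frac{\int e^{\beta S_n}d\varphi}{\int e^{\beta S_0}d\varphi}\Bigr]
=\sum_{m=0}^{n-1}\EE[\chi\log\langle e^{\beta g_X}\rangle_{S_m}]\\
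&=\beta^2\sum_{m=0}^{n-1}\int_0^1(1-t)\,\EE[\chi\Var_{S_m+tg_X}(g_X)]\,dt
=\beta\bar\nu+O(n^{-\delta}),
\end{align*}
where the terms with $m<\sqrt n$ contribute $O(n^{-1/2})$. This is eq.(\ref{eq:l3}).

Lastly, let $\delta_0\le1$ be the exponent just obtained for $\kappa=1/2$. It is
valid for all smaller $\kappa$. Put $\kappa_0=\delta_0/8$ and let
$\kappa\le\kappa_0$. Differentiation and Lemma \ref{le:conc} give
\[
D'(\beta)=\bar\lambda_n/\beta-n\,\EE[\chi(G_t-L_0)],\qquad
|D''(\beta)|\le Cn^{2\kappa}.
\]
A difference quotient with step $n^{-\delta_0/2}$ yields
$D'(\beta)=\bar\nu+O(n^{-\delta_0/4})$. This is the formula for $G_t$. The other
three follow from eqs.(\ref{eq:l1}) and (\ref{eq:l2}).
\end{proof}

\section{Renormalizable Case}

In this section we determine $\bnu$ on the renormalizable set $\Theta\setminus\NN$.
Let $H(\theta)$ be the matrix of pointwise second derivatives of $\Phi$ along
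slices, which exists $P$-almost everywhere.

\vskip3mm\noindent{\bf Definition}.
The model is {\it analytic} if $W\subset\RR^d$ is a compact semianalytic set equal
to the closure of its interior, $w\mapsto\ell_w$ is a $C(\XX)$-valued analytic
function on a neighborhood of $W$, and $\varphi$ has a smooth positive density.

\begin{theorem}\label{th:ren}
{\rm(1)} On $\Theta\setminus\NN$, the measure $\bnu$ is absolutely continuous with
respect to $P$, with density $\nu(\theta)=\frac12\tr(I(\theta)H(\theta))$.

\noindent{\rm(2)} If the model is analytic, then for $P$-almost every $\theta$ and
every $\beta>0$,
\[
E\,|nY_g-2\nu(\theta)/\beta|\to0.
\]
Hence $\nu(\theta)$ is the singular fluctuation of \cite{W10}, which equals
$\lim\beta nE[Y_g]/2$.
\end{theorem}

\begin{proof}
(1) Consider a slice in $\theta_1,\dots,\theta_J$. At a point with $A>0$,
\[
0\le\Phi(\theta+h)-\Phi(\theta)-h\cdot c^0=\max_w\{h\cdot\Delta(w)-K(w)\}\le C|h|^2/A.
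\]
Testing against a bump function shows that $\tr D^2\Phi$ gives mass $O(\epsilon^J)$
to the ball of radius $\epsilon$ about this point. A singular measure has infinite
density at almost all of its points, so $D^2_{\rm s}\Phi$ does not charge
$\{A>0\}$. Since $P(\NN)=0$, the absolutely continuous part does not charge $\NN$
on almost every slice. Consequently
\begin{equation}\label{eq:leb}
\mu_{jk}=H_{jk}P+\mu_{jk}|_{\NN},
\end{equation}
and the second term is the integral of the singular parts over the slices.
This proves (1).

(2) We use two consequences of resolution of singularities
\cite{At}, \cite[Chapters 2, 4, 7]{W09}, valid for each $\theta$. First,
\begin{equation}\label{eq:lap}
\bar F(t)=\lambda\log t-(m-1)\log\log t+F_\infty+o(1),
\end{equation}
with a rational $\lambda\ge0$, an integer $m\ge1$, and a real $F_\infty$. Second,
$W$ is covered by the images of finitely many analytic maps $g:[0,1]^d\to W$ such
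that $K(g(u))$ is either identically zero or a monomial $u^k$ times a positive
analytic function.

We write $\bar F_\theta$ to show the dependence on $\theta$. The quantities
$\lambda,m,F_\infty$ are measurable in $\theta$, and $(\lambda,m)$ takes countably
many values. By the theorems of Lusin and Egorov, the part of a slice in $\Theta$
is covered, up to a null set, by countably many closed sets on each of which
$(\lambda,m)$ is constant, $F_\infty$ is continuous, and eq.(\ref{eq:lap}) is
uniform. At a density point $\theta$ of such a set,
\begin{equation}\label{eq:dens}
\bar F_{\theta+h/\sqrt t}(t)-\bar F_\theta(t)\to0
\quad\mbox{locally in Lebesgue measure in }h\in\RR^J.
\end{equation}
Fix $\theta$ with $A>0$ such that, for every $J$, eq.(\ref{eq:dens}) holds and
$\Phi$ is twice differentiable on the slice. Almost every $\theta$ has these
properties.

We have $E_Xf^2=V+K^2\le CK$. As in \cite{W10}, it follows that
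$f(\cdot,g(u))$ is $u^{\lceil k/2\rceil}$ times a smooth $C(\XX)$-valued function,
because its derivatives in $u_i$ of order less than $k_i/2$ vanish at $u_i=0$.
Hence $f(\cdot,w)=\sqrt{K(w)}\,a_w$, where $a_w$ lies in a set
${\cal A}\subset C(\XX)$ which is a finite union of Lipschitz images of
$[0,1]^{d+1}$. This set has polynomial covering numbers. So the empirical process
$\xi_n(a)=n^{-1/2}\sum_i(a(X_i)-E_Xa)$ is tight in $C({\cal A})$, and all moments
of $\|\xi_n\|_\infty$ are bounded \cite[Sections 2.5 and 2.14]{VW}.

Let $\pi_t$ be the law of $(y,a)=(\sqrt{tK(w)},a_w)$ under the probability measure
proportional to $e^{-tK}\varphi$, and put $v=ya$. By eq.(\ref{eq:lap}),
\begin{equation}\label{eq:sub}
\sup_{t\ge1}\int e^{y^2/2}d\pi_t=\sup_{t\ge1}e^{\bar F(t)-\bar F(t/2)}<\infty.
\end{equation}
Take $t=\beta n$. It suffices to argue along a subsequence on which $\pi_t$
converges weakly to some $\pi$. Under $\pi_t$, the coefficients
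$v_j=\int ve_j\,dx$ are equal to $-\sqrt t\,\Delta_j$, and $E_Xv=y^2/\sqrt t$.
For $h\in\RR^J$ and $\theta'=\theta+h/\sqrt t$, the definitions give
\[
\log\int e^{-\sum_jh_jv_j}d\pi_t
=t\{\Phi(\theta')-\Phi(\theta)-h\cdot c^0/\sqrt t\}
+\bar F_\theta(t)-\bar F_{\theta'}(t).
\]
By eq.(\ref{eq:dens}), the right side tends to $H[h]/2$ locally in measure. By
eq.(\ref{eq:sub}), the left side tends to the corresponding integral for $\pi$.
Thus, under $\pi$, the sequence $(v_j)_{j\ge1}$ is centered Gaussian with
covariance $H$, and $E_Xv=0$. It follows that $v$ is a Gaussian process with
continuous paths, and that $E_X\Var_\pi v(X)=\tr(IH)$.

For $z\in C({\cal A})$, let $\pi_t^z$ be the probability measure proportional to
$e^{-\sqrt\beta\,yz(a)}\pi_t$, and put $\Gamma_t(z)=E_X\Var_{\pi_t^z}v(X)$. Define
$\Gamma(z)$ from $\pi$ in the same way. The posterior law of $(y,a)$ is
$\pi_t^{\xi_n}$, so $\beta nY_g=\Gamma_t(\xi_n)$. By eq.(\ref{eq:sub}),
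$\Gamma_t\to\Gamma$ uniformly on compact subsets of $C({\cal A})$. Now
$y\xi_n(a)=\xi_n(v)$ is linear in $v$, and a linear tilt does not change the
covariance of a Gaussian process. Hence $\Gamma(\xi_n)=2\nu(\theta)$, and
$\beta nY_g\to2\nu(\theta)$ in probability.

Finally, eq.(\ref{eq:sub}) and Jensen's inequality for the normalizing constant
give $\int e^{y^2/4}d\pi_t^z\le\exp(C+C\|z\|_\infty^2)$. Therefore
$\Gamma_t(z)\le C\int y^2d\pi_t^z\le C(1+\|z\|_\infty^2)$, and $nY_g$ is uniformly
integrable.
\end{proof}

\section{Nonrenormalizable Case}

In this section we compute the remaining part of $\bnu$. By Lemma \ref{le:tail}
and Theorem \ref{th:ren}, $\bnu|_\NN$ is exactly the singular part of $\bnu$ with
respect to $P$. It is determined by how often the renormalizable condition nearly
fails.

\begin{theorem}\label{th:non}
Under {\rm(A1)}, for every continuous function $\chi$ on $\Theta$,
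\[
\int_\NN\chi\,d\bnu=\lim_{a\to+0}\frac1{4a}\int_{\{A<a\}}\chi\,dP.
\]
\end{theorem}

\begin{proof}
We may assume $\chi\ge0$. Since $\{A<a\}=\Omega(2aI)$, we must prove
\begin{equation}\label{eq:mink}
\lim_{\tau\to+0}\frac1\tau\int_{\Omega(\tau B)}\chi\,dP=\int_\NN\chi\tr(BM)\,d\mu
\end{equation}
for $B=I$.

First let $B$ be a constant positive definite form in the first $J$ coordinates,
and let $\chi$ be a $C^1$ function of finitely many coordinates. Apply
eq.(\ref{eq:a2}) on each slice, with $r=\chi\prod_{j\le J}\rho_j$. By
eq.(\ref{eq:a1}), the quotients in eq.(\ref{eq:a2}) are bounded uniformly in $\tau$
and in the slice. Dominated convergence and eq.(\ref{eq:leb}) give
eq.(\ref{eq:mink}). It extends to continuous $\chi$ by uniform approximation, since
$P(\Omega(\tau B))/\tau$ is bounded.

Next let $B=I^J$, which is continuous in $\theta$, and let $0<\epsilon<1$. Take a
finite partition of unity on $\Theta$ such that, on the support of each member,
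$(1-\epsilon)B_i\le I^J\le(1+\epsilon)B_i$ for a constant form $B_i$. The set
$\Omega(B)$ increases with $B$. Applying the first case and letting $\epsilon\to0$
proves eq.(\ref{eq:mink}) for $I^J$.

Lastly, the Cauchy--Schwarz inequality gives
\[
I\le(1+\epsilon)I^J+C\epsilon^{-1}\Pi_J,\qquad
I^J\le(1+\epsilon)I+C\epsilon^{-1}\Pi_J.
\]
Also $\Omega(B+B')\subset\Omega(B/(1-\epsilon))\cup\Omega(B'/\epsilon)$ for any
nonnegative forms. Hence, outside the set $\Omega(C\tau\epsilon^{-2}\Pi_J)$,
\[
\Omega\Bigl(\tau\frac{1-\epsilon}{1+\epsilon}I^J\Bigr)\subset\Omega(\tau I)
\subset\Omega\Bigl(\tau\frac{1+\epsilon}{1-\epsilon}I^J\Bigr).
\]
By Lemma \ref{le:tail}, the excluded set has probability at most
$C\tau\epsilon^{-2}\epsilon_J$. Let $\tau\to0$, then $J\to\infty$, and then
$\epsilon\to0$.
\end{proof}

A model with two distinct densities shows that this term can be all of $\bnu$. Let
$W=\{w_1,w_2\}$ with the uniform prior, put $Z(\theta)=L(w_1)-L(w_2)$, and choose
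$q_*$ with $Z(0)=0$. The linear function $Z$ has a bounded continuous density under
$P$, positive at zero, and $A$ is comparable to $|Z|$. Hence $\bnu(\NN)>0$ by
Theorem \ref{th:non}. On the other hand $\Phi$ is piecewise affine, so
$\nu(\theta)=0$ almost everywhere. At a fixed true distribution, $E[G_t]-L_0$ is
exponentially small if $Z\ne0$, and has order $n^{-1/2}$ if $Z=0$. Thus no true
distribution has a Gibbs training curve of order $1/n$. Nevertheless the averaged
curves obey the universal law, with $\bar\lambda_n=O(1/n)$ and $\bar\nu>0$.

\section{Discussion}

We comment on the two invariants, on the role of the renormalizable condition, and
on the range of the results.

\subsection{Birational Invariants}

In \cite{W09,W10} the singular fluctuation is defined through a resolution of
singularities, and it may depend on $\beta$ and $\varphi$. Theorem \ref{th:ren}
shows that, at almost every true distribution, it can be read from the minimum loss
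alone. In a regular model, let $I_0$ be the covariance of the score and
$J_0=\nabla^2L(w_0)$. Implicit differentiation gives
$H_{jk}=\nabla c_j\cdot J_0^{-1}\nabla c_k$, and we recover the known value
$\nu=\tr(I_0J_0^{-1})/2$ \cite{W10}.

The prior enters Theorem \ref{th:law} only through the Hamiltonian without noise.
For $\beta=1$ and $\kappa\le\kappa_0$, the law reads
\[
\EE[B_g]\cong\EE\Bigl[\frac{\int Le^{-nL}d\varphi}{\int e^{-nL}d\varphi}\Bigr].
\]
The right side is the high temperature approximation of statistical physics
\cite{SST}. It is therefore accurate beyond order $1/n$, even if $\bar\lambda_n$
diverges. Similarly, eq.(\ref{eq:l3}) extends the constant $-d/2$ which Clarke and
Barron \cite{CB} found for regular realizable models.

\subsection{Renormalizability}

For an analytic model satisfying (A1) and (A2), the three theorems and Scheff\'e's
lemma show that $nE[Y_g]$ converges in $L^1(P)$ if and only if $P(A<a)=o(a)$.
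For every model satisfying (A1) and (A2), Markov's inequality shows that anomalous
growth $nE[Y_g]\ge n^\alpha$ is confined to a set of true distributions of
probability $O(n^{-\alpha})$.

The anomalous exponents themselves can be seen in $\bnu$. If the true mean in the
example of \cite{W10} is moved to $(\theta_1,0)$, the second derivative of the
minimum loss has a singularity $|\theta_1|^{-2/3}$. Its mean over the sampling window
$|\theta_1|\le n^{-1/2}$ has order $n^{1/3}$, which is the growth of $nE[Y_t]$ found
there. This is only an illustration, since that example has an unbounded sample space.

Two lines of earlier work are close to ours. In finite dimensions, quadratic growth
after a generic linear perturbation is a classical consequence of Alexandrov's
theorem, and much more is known for semialgebraic problems \cite{DIL}. For least
squares with Gaussian noise, Hansen and Sokol \cite{HS} and Tibshirani \cite{Ti}
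showed that the degrees of freedom contain a term from the discontinuities of the
estimator, in addition to its mean divergence. The singular part of $\bnu$ is a
counterpart of that term for Bayes learning curves. The path which inserts one
sample, used in eq.(\ref{eq:taylor}), is studied for realizable singular models by
Kariya \cite{Ka}.

\subsection{Range of the Results}

The average in Theorem \ref{th:law} cannot be omitted, as the two point model shows.
Like Theorem \ref{th:ren}, the theorem gives no information at a prescribed true
distribution, such as a realizable one. The exponents $\delta$ and $\kappa_0$ from
the proof are small, and we do not know their best values. We have not proved that
$\bar\lambda_n$ converges for analytic models, although its integrand does. The
sample space is bounded, and Lemma \ref{le:flat} moves samples continuously, so
discrete data are not covered.

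\section{Conclusion}

We proved that the universal law of Bayes learning holds without the renormalizable
condition when it is read as a weak limit over true distributions. The singular
fluctuation is then a measure. Its absolutely continuous part belongs to the
renormalizable problems, and its singular part belongs to the nonrenormalizable ones
and is given by the distribution of $A$ near zero. It remains open how fast the
averaging window may shrink with $n$, and what the law becomes for discrete data.

\end{document}
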